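\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mbT}{\boldsymbol{T}}
\newcommand{\hatgamma}{\widehat{\gamma}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf An elementary proof of the Gumbel limit for Hill estimators in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypotheses on the extreme value indices of a high-dimensional heavy-tailed vector can be tested through the largest standardized error of the marginal Hill estimators. Chen and Zhou (2024) obtained a Gumbel limit for this statistic, assuming a second order condition that is uniform over the margins, negligible bias, and weak cross-sectional tail dependence. Their proof uses Zaitsev's Gaussian approximation, inclusion--exclusion, and a Bahadur--Kiefer bound.

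We give a short proof that uses none of these tools. R\'enyi's representation handles each margin, and one Lindeberg replacement makes the margins independent. Under the same second order, bias and dependence conditions, the proof needs only $\log^3p=o(k_{\min})$ in place of $\log^5p=o(k_{\min})$. Here $p$ is the dimension and $k_{\min}$ is the smallest number of tail observations used in a margin. The exponent $3$ cannot be lowered.
\end{abstract}

\section{Introduction}

Many models for joint extremes, such as simultaneous losses on many assets or storms at many locations, place restrictions on the marginal extreme value indices. With few margins, these restrictions can be checked by a Wald-type test \citep{kinsvater2016}. With many margins, it is natural to look at the largest standardized deviation instead, as is done for high-dimensional means \citep{cai2014}. Since only the top observations carry information on a tail, the dimension has to be measured against their number and not against the sample size.

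Let $(X_i^{(1)},\dots,X_i^{(p)})$, $i=1,\dots,n$, be independent copies of a vector $(X^{(1)},\dots,X^{(p)})$ whose marginal distribution functions $F_j$ have extreme value indices $\gamma_j>0$. \citet{chen2024} study the hypotheses
$$
H_0:\ \gamma_j=\gamma_j^0\ \text{ for all } j,
\qquad\text{and}\qquad
H_0^*:\ \gamma_1=\dots=\gamma_p,
$$
where the $\gamma_j^0$ are given. Their main result, Theorem 1 of that paper, is a Gumbel limit under $H_0$ and weak tail dependence for the largest standardized error of the $p$ Hill estimators.

Their proof, the only one we know of, has two parts. The first treats an estimator with deterministic thresholds. It truncates the summands, expands the law of the maximum by Bonferroni's inequalities, applies the theorem of \citet{zaitsev1987} to joint exceedances of every order, and then follows the proof of Lemma 6 in \citet{cai2014}. The second part returns to random thresholds through an exponential bound for a Bahadur--Kiefer remainder.

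In this paper, we prove the theorem from two elementary observations. First, in each margin the Hill estimator and its linearization are, up to small errors, values of one random walk at two nearby times. Both are therefore close to an earlier value of the walk, which has a shifted gamma law and is independent of the error bound. Second, no multivariate normal law is needed. We compare the sample directly with one that has the same margins and independent components. Only pairs of components appear in this comparison, and a crude exponential moment bound for pairs is enough. The argument also weakens the growth condition on $p$.

The ingredients have a long history. The representation of \citet{renyi1953} is a standard tool for the Hill estimator; see \citet{boucheron2015} for its use in concentration bounds. Our treatment of the random time follows the idea of \citet{anscombe1952}, and \citet{stupfler2019} compares random and deterministic thresholds in fixed dimension. The replacement method of \citet{lindeberg1922} was combined with an exponential smoothing of the maximum by \citet{chatterjee2005}. The stability of the resulting weights under small shifts is an idea we take from \citet{cck2013}. The separate treatment of weakly and strongly correlated pairs goes back to \citet{berman1964} in the Gaussian case. Among recent works, \citet{bucher2026} linearize empirical tail dependence functions and then apply high-dimensional central limit theorems, while \citet{jirak2027} approximate maxima of sums through their marginal laws, under physical dependence and in polynomial dimension. We use no limit theorem from these papers. The textbook facts that we do use are listed in Section \ref{sec:prelim}.

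Section \ref{sec:H0} states the result for $H_0$, and Section \ref{sec:equal} gives its consequence for $H_0^*$. Complete proofs follow in the Supplementary Material. The bootstrap tests of \citet{chen2024} are not treated here.

Limits are taken as $n\to\infty$ unless stated otherwise, $a_n\sim b_n$ means $a_n/b_n\to1$, and $\mI$ denotes an indicator.

\section{Test for $H_0$}\label{sec:H0}

Write $X_{1,n}^{(j)}\le\dots\le X_{n,n}^{(j)}$ for the order statistics in margin $j$. Let $k_1,\dots,k_p$ be integers depending on $n$, with minimum $k_{\min}\to\infty$ and maximum $k_{\max}=o(n)$. The estimators of \citet{hill1975} and the test statistic are
$$
\hatgamma_j=\frac1{k_j}\sum_{i=1}^{k_j}\log\frac{X_{n-i+1,n}^{(j)}}{X_{n-k_j,n}^{(j)}},
\qquad
\mbT=\max_{1\le j\le p}\sqrt{k_j}\,\Bigl|\frac{\hatgamma_j}{\gamma_j^0}-1\Bigr|.
$$
Put $U_j(t)=F_j^{\leftarrow}(1-1/t)$, where $F_j^{\leftarrow}$ is the left-continuous inverse. We begin with the second order condition of \citet{chen2024}.

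\begin{itemize}
\item[(A)] There are constants $\rho_j<0$ and functions $A_j$, eventually of constant sign, such that as $t\to\infty$, uniformly over $y>1$ and over the margins,
$$
\frac{A_j(ty)}{A_j(t)}=y^{\rho_j}\{1+o(1)\},
\qquad
\Bigl|\frac{U_j(ty)}{U_j(t)}\,y^{-\gamma_j}-1\Bigr|=O(|A_j(t)|).
$$
\end{itemize}

Uniformity over the margins is understood as follows. The $o$ and $O$ terms are uniform in $j$, the $\gamma_j$ are bounded away from zero, and either the $\rho_j$ are bounded or $A_j(t)\to0$ uniformly in $j$.

\begin{remark}
\citet{chen2024} require (A) to hold uniformly but leave part of this meaning tacit. The proofs of their Lemmas S2 and S7 divide the error in (A) by $\gamma_j$ and bound it at the random threshold by a multiple of $|A_j(n/k_j)|$, with constants free of $j$. We use the convention for these two purposes only, in Lemma \ref{lem:bias}. Some convention of this kind is unavoidable. Raising a positive $X^{(j)}$ to a small power $\varepsilon$ multiplies $\gamma_j$ and $A_j$ by $\varepsilon$ and leaves $\hatgamma_j/\gamma_j$ unchanged. So if $\gamma_j$ could be arbitrarily small, a bound on $A_j$ would not restrict the bias.
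\end{remark}

\subsection{Test under weak dependence}

The dependence condition is also that of \citet{chen2024}.

\begin{itemize}
\item[(B)] Let $\sigma_{j\ell}$ be the covariance of $Y^{(j)}$ and $Y^{(\ell)}$, where
$$
Y^{(j)}=\sqrt{\frac n{k_j}}\Bigl(\frac1{\gamma_j}\log\frac{X^{(j)}}{U_j(n/k_j)}-1\Bigr)\mI\{X^{(j)}>U_j(n/k_j)\}.
$$
There are constants $0<c<1$ and $C>0$ such that $\max_{j\ne\ell}|\sigma_{j\ell}|\le c$ and $\max_j\sum_{\ell=1}^p\sigma_{j\ell}^2\le C$ for all large $n$.
\end{itemize}

The last condition limits the dimension and the bias.

\begin{itemize}
\item[(C$^*$)] We have $p=p(n)\to\infty$,
$$
\frac{k_{\min}}{\log^3p}\to\infty,
\qquad\text{and}\qquad
\sqrt{\log p}\,\max_{1\le j\le p}\sqrt{k_j}\,|A_j(n/k_j)|\to0 .
$$
\end{itemize}

Condition (C) of \citet{chen2024} has the same bias requirement, but asks for $k_{\min}/\log^5p\to\infty$ and also $\log k_{\max}=O(\log p)$. It implies (C$^*$), so the following theorem contains their Theorem 1. The $F_j$ need not be continuous.

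\begin{theorem}\label{thm:main}
Suppose that (A), with the uniformity described above, (B) and (C$^*$) hold. Then, under $H_0$, for every $x\in\mathbb R$,
$$
\Pr\bigl(\mbT^2-2\log p+\log\log p\le x\bigr)\to\exp\bigl(-\pi^{-1/2}e^{-x/2}\bigr).
$$
\end{theorem}

The proof writes the indicator of this event as a product over the margins. It replaces each factor by a smooth function of a sum of independent variables, at an expected cost of $o(1/p)$ per factor, and then shows that the expectation of the product factorizes asymptotically. The largest of the $p$ linearization errors never has to be bounded. This is why no Bahadur--Kiefer estimate is needed.

\subsection{Sharpness of the growth condition}

At the boundary of (C$^*$), the skewness of the exponential law changes the limit. The corresponding effect for sample means is known; see \citet[Proposition 2.1]{koike2019}.

\begin{prop}\label{prop:sharp}
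Let the components be independent, with $F_j(y)=1-1/y$ for $y\ge1$. Take $\gamma_j^0=1$ and $k_j=k=\lfloor\sqrt n\rfloor$, and let $(\log^3p)/k\to\kappa\in(0,\infty)$. Then $H_0$, (A), (B) and the bias requirement in (C$^*$) hold, but
$$
\Pr\bigl(\mbT^2-2\log p+\log\log p\le x\bigr)\to\exp\bigl\{-\pi^{-1/2}e^{-x/2}\cosh(\sqrt{8\kappa}/3)\bigr\}.
$$
\end{prop}

\section{Test for $H_0^*$}\label{sec:equal}

When the common index is unknown, \citet{chen2024} use
$$
\overline\gamma=\frac1p\sum_{j=1}^p\hatgamma_j,
\qquad
\mbT_*=\max_{1\le j\le p}\sqrt{k_j}\,\Bigl|\frac{\hatgamma_j}{\overline\gamma}-1\Bigr|,
$$
and take the $k_j$ to be of one order:
\begin{itemize}
\item[(D)] $k_{\max}=O(k_{\min})$.
\end{itemize}
The estimates behind Theorem \ref{thm:main} also give their Theorem 5, again with (C$^*$) in place of (C).

\begin{theorem}\label{thm:equal}
Suppose that (A), (B) and (C$^*$) hold as in Theorem \ref{thm:main}, and that (D) holds. Then, under $H_0^*$, the limit in Theorem \ref{thm:main} holds with $\mbT_*$ in place of $\mbT$.
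\end{theorem}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\bigskip
\begin{center}
\LARGE\textbf{Supplementary Material}
\end{center}

\section{Proof of Theorem \ref{thm:main}}

Throughout, $n$ is large, all $o$ and $O$ terms are uniform in the indices $i,j,\ell$, and $K$ is a constant that may change from line to line. Fix $x$ and put
$$
u=(2\log p-\log\log p+x)^{1/2},\qquad \lambda=\pi^{-1/2}e^{-x/2}.
$$
We must show that $\Pr(\mbT\le u)\to e^{-\lambda}$. The standard normal density $\varphi$ satisfies
\begin{equation}\label{eq:mills}
2\int_u^\infty\varphi(z)\,dz\sim\frac{2\varphi(u)}u\sim\frac\lambda p .
\end{equation}

By the probability integral transform, randomized at atoms, we may write $X_i^{(j)}=U_j(\exp E_i^{(j)})$, where the vectors $(E_i^{(1)},\dots,E_i^{(p)})$ are i.i.d.\ with standard exponential margins. With $\tau_j=\log(n/k_j)$, define
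$$
H_j=\sqrt{k_j}\Bigl(\frac{\hatgamma_j}{\gamma_j}-1\Bigr),
\qquad
\eta_i^{(j)}=\frac{E_i^{(j)}-\tau_j-1}{\sqrt{k_j}}\,\mI\{E_i^{(j)}>\tau_j\},
\qquad
S_j=\sum_{i=1}^n\eta_i^{(j)}.
$$
By (C$^*$), we can choose $\beta=\beta(n)$ with $\beta/u\to\infty$ so slowly that
\begin{equation}\label{eq:beta}
\beta\le u^2,\qquad \beta^6/k_{\min}\to0,\qquad \beta\max_j\sqrt{k_j}\,|A_j(n/k_j)|\to0 .
\end{equation}
Condition (C$^*$) also gives $\exp(-\varepsilon k_{\min}^{1/3})=o(1/p)$ for each $\varepsilon>0$. We smooth the indicator $\chi(y)=\mI\{|y|\le u\}$ by
$$
f(y)=e^{-g(y)},\qquad g(y)=e^{\beta(y-u)}+e^{\beta(-y-u)} .
$$
The theorem reduces to two lemmas.

\begin{lemma}\label{lem:margin}
Under (A) and (C$^*$),
$$
\bE|\chi(H_j)-f(S_j)|=o(1/p)
\qquad\text{and}\qquad
\bE f(S_j)=1-\frac{\lambda+o(1)}p .
$$
\end{lemma}

\begin{lemma}\label{lem:factor}
Under (A), (B) and (C$^*$), $\ \bE\prod_{j=1}^pf(S_j)-\prod_{j=1}^p\bE f(S_j)\to0$.
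\end{lemma}

Indeed, $|\prod_j y_j-\prod_j z_j|\le\sum_j|y_j-z_j|$ for numbers in $[0,1]$. Hence, under $H_0$,
$$
\Pr(\mbT\le u)=\bE\prod_{j=1}^p\chi(H_j)=\bE\prod_{j=1}^pf(S_j)+o(1)=\prod_{j=1}^p\bE f(S_j)+o(1)\to e^{-\lambda}.
$$

\subsection{Preliminary lemmas}\label{sec:prelim}

Besides Stirling's formula, we use four textbook facts.
\begin{itemize}
\item \emph{R\'enyi's representation.} If $E_{(1)}>\dots>E_{(n)}$ is an ordered standard exponential sample, then $\xi_\ell=\ell(E_{(\ell)}-E_{(\ell+1)})$, $1\le\ell<n$, are i.i.d.\ standard exponential.
\item \emph{Chernoff's bound.} A binomial variable $B$ with mean $\mu$ satisfies $\Pr(|B-\mu|\ge y)\le2e^{-y^2/(3\mu)}$ for $0\le y\le\mu$.
\item \emph{Doob's inequality.} A nonnegative submartingale satisfies $\bE\max_{\ell\le L}M_\ell^2\le4\bE M_L^2$.
\item A standard exponential variable $\xi$ satisfies
\begin{equation}\label{eq:mgf}
\bE e^{s(\xi-1)}=e^{-s}/(1-s)\le e^{s^2},\qquad |s|\le1/2 .
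\end{equation}
\end{itemize}

The first lemma is the only place where (A) enters. Define
$$
b_j=\sup_{s,s'\ge\tau_j-k_j^{-1/3}}\Bigl|\frac1{\gamma_j}\log\frac{U_j(e^s)}{U_j(e^{s'})}-(s-s')\Bigr|,
\qquad
r_{j\ell}=n\,\bE\bigl(\eta_1^{(j)}\eta_1^{(\ell)}\bigr).
$$
By lack of memory, $\eta_1^{(j)}$ is distributed as $(\xi-1)/\sqrt{k_j}$ with probability $k_j/n$, and is zero otherwise. In particular, it is centered and $r_{jj}=1$.

\begin{lemma}\label{lem:bias}
Under (A) and (C$^*$), $\ \beta\sqrt{k_j}\,b_j=o(1)$ and $r_{j\ell}=\sigma_{j\ell}+o(\beta^{-2})$.
\end{lemma}

\begin{proof}
Let $t_j=\exp(\tau_j-k_j^{-1/3})$, so that $\min_jt_j\to\infty$. If $|\rho_j|\le k_j^{1/3}$, the first part of (A) gives $|A_j(t_j)|\le2e|A_j(n/k_j)|$. The case $|\rho_j|>k_j^{1/3}$ arises only for unbounded $\rho_j$. Then $A_j(t)\to0$ uniformly, and for a large constant $t_0$ we get $|A_j(t_j)|\le2(t_j/t_0)^{\rho_j}|A_j(t_0)|\le\exp(-k_j^{1/3})$. In both cases $\beta\sqrt{k_j}A_j(t_j)=o(1)$ by \eqref{eq:beta}. Taking logarithms in the second part of (A), at $t=t_j$, gives $b_j\le K|A_j(t_j)|/\gamma_j$. This proves the first claim. With \eqref{eq:beta}, it implies $b_j=o(\beta^{-4})$.

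Next compute $Y^{(j)}$ from the first observation, and let $\Delta_j=Y^{(j)}-\sqrt n\,\eta_1^{(j)}$. If $E_1^{(j)}\le\tau_j$, then $\Delta_j=0$. If $X_1^{(j)}>U_j(n/k_j)$, then $E_1^{(j)}>\tau_j$ and $|\Delta_j|\le b_j\sqrt{n/k_j}$. In the remaining case $X_1^{(j)}=U_j(n/k_j)$, which forces $\tau_j<E_1^{(j)}\le\tau_j+b_j$. This case has probability at most $b_jk_j/n$, and in it $|\Delta_j|\le\sqrt{n/k_j}$. Thus $\bE\Delta_j^2\le b_j^2+b_j=o(\beta^{-4})$, and the second claim follows from the Cauchy--Schwarz inequality.
\end{proof}

The second lemma is a Taylor bound. For $w\in\mathbb R^p$, put
$$
Q(w)=\sum_{j=1}^pg(w_j),\qquad \Psi(w)=\prod_{j=1}^pf(w_j)=e^{-Q(w)},\qquad \omega_j(w)=\frac{g(w_j)}{Q(w)} .
$$
The weights $\omega_j(w)$ sum to one.

\begin{lemma}\label{lem:taylor}
There is an absolute constant $K$ such that, for all $w,y\in\mathbb R^p$,
\begin{multline*}
\Bigl|\Psi(w+y)-\Psi(w)-\sum_j\partial_j\Psi(w)y_j-\frac12\sum_{j,\ell}\partial_{j\ell}\Psi(w)y_jy_\ell\Bigr|\\
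\le K\beta^3\sum_j\omega_j(w)|y_j|^3+K\,\mI\{\beta\|y\|_\infty>1\}.
\end{multline*}
\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $q(s)=Q(w+sy)$, $\theta(s)=e^{-q(s)}$ and $M(s)=\beta^3\sum_j\omega_j(w+sy)|y_j|^3$. Since $|g^{(d)}|\le\beta^dg$, Jensen's inequality gives $|q^{(d)}|\le qM^{d/3}$ for $d=1,2,3$. Now
$$
\theta'=-q'e^{-q},\qquad \theta''=\{(q')^2-q''\}e^{-q},\qquad \theta'''=\{3q'q''-(q')^3-q'''\}e^{-q},
$$
and $(q+q^2+q^3)e^{-q}$ is bounded. Hence $|\theta^{(d)}|\le KM^{d/3}$ for $d=1,2,3$.

If $\beta\|y\|_\infty\le1$, each $g(w_j+sy_j)$ is within a factor $e$ of $g(w_j)$. Then $M(s)\le e^2M(0)$, and the claim is Taylor's theorem for $\theta$. Otherwise, the left side is at most $1+|\theta'(0)|+|\theta''(0)|\le K\{1+M(0)\}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:margin}}

We drop the index $j$. Let $E_{(1)}>\dots>E_{(n)}$ be the ordered $E_i$. By R\'enyi's representation,
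$$
W_\ell=\sum_{i=1}^\ell(E_{(i)}-E_{(\ell+1)})-\ell=\sum_{i=1}^\ell(\xi_i-1)
$$
is a centered random walk. Put $m=\lceil k^{2/3}\rceil$, $a=k-m$, and
$$
Z=\frac{W_a}{\sqrt k},\qquad R=\max_{0\le\ell\le2m}|W_{a+\ell}-W_a|,\qquad D=\frac{1+R}{\sqrt k}+\sqrt k\,b .
$$
Note that $D$ is independent of $Z$.

\medskip\noindent\emph{Step 1: $H$ and $S$ are within $D$ of $Z$.}
Let $N$ be the number of $E_i$ above $\tau$, and let
$$
G=\{|N-k|<m,\ E_{(k+1)}>\tau-k^{-1/3}\}.
$$
The numbers of $E_i$ above $\tau$ and above $\tau-k^{-1/3}$ are binomial. The first has mean $k$, and the second has mean in $[k+k^{2/3},2k]$. Chernoff's bound with $y=k^{2/3}$ gives $\Pr(G^c)\le4\exp(-k^{1/3}/6)=o(1/p)$.

On $G$, the definition of $b$ gives $|H-W_k/\sqrt k|\le\sqrt k\,b$. Moreover, $E_{(N+1)}\le\tau<E_{(N)}$, so
$$
W_{N-1}-1\ \le\ \sqrt k\,S=\sum_{i=1}^N(E_{(i)}-\tau)-N\ \le\ W_N .
$$
The times $k$, $N-1$ and $N$ all lie in $[a,a+2m]$. Therefore
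\begin{equation}\label{eq:close}
|H-Z|\le D\quad\text{and}\quad|S-Z|\le D\qquad\text{on }G .
\end{equation}
Let $s=\beta/\sqrt k$. Doob's inequality for $\exp(s|W_{a+\ell}-W_a|/2)$, followed by \eqref{eq:mgf}, gives $\bE e^{sR}\le8e^{2ms^2}$. Here $ms^2\le2\beta^2k^{-1/3}\to0$, so by Lemma \ref{lem:bias},
\begin{equation}\label{eq:D}
\bE e^{\beta D}=O(1).
\end{equation}

\medskip\noindent\emph{Step 2: the law of $Z$.}
Markov's inequality and \eqref{eq:mgf}, with $s=\pm u/\sqrt k$, give
\begin{equation}\label{eq:far}
\Pr(|Z|>2u)\le2e^{-u^2}=o(1/p).
\end{equation}
Since $W_a+a$ has a gamma law, the density of $Z$ on $[-2u,2u]$ is
\begin{equation}\label{eq:density}
h(z)=\frac{\sqrt k\,a^ae^{-a}}{a!}\Bigl(1+\frac{z\sqrt k}a\Bigr)^{a-1}e^{-z\sqrt k}.
\end{equation}
By Stirling's formula, the first factor tends to $(2\pi)^{-1/2}$. The logarithm of the rest is $-z^2k/(2a)+O(u^3/\sqrt k)$, and $k/a=1+O(k^{-1/3})$. As $u^6/k\to0$, we obtain $h\sim\varphi$ uniformly on $[-2u,2u]$. Together with \eqref{eq:mills} and \eqref{eq:far}, this gives
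\begin{equation}\label{eq:tail}
\Pr(|Z|>u)=\{\lambda+o(1)\}/p .
\end{equation}
Since $\varphi(z)\le\varphi(u)e^{u|z-u|}$ and $\beta/u\to\infty$, it also gives
\begin{equation}\label{eq:near}
\bE e^{-\beta\left||Z|-u\right|}\le\Pr(|Z|>2u)+\frac{K\varphi(u)}{\beta-u}=o(1/p).
\end{equation}

\medskip\noindent\emph{Step 3: conclusion.}
Let $\psi$ be either $\chi$ or $f$. Then
$$
1-\psi(y)\le2e^{\beta(|y|-u)}\qquad\text{and}\qquad\psi(y)\le e^{-\beta(|y|-u)} .
$$
This is clear for $\chi$, and for $f$ it follows from $1-e^{-g}\le g$ and $e^{-g}\le1/g$. Using the first bound when $|Z|\le u$ and the second when $|Z|>u$, we get
$$
|\psi(y)-\chi(Z)|\le2e^{\beta D}e^{-\beta\left||Z|-u\right|}\qquad\text{whenever }|y-Z|\le D .
$$
By independence, \eqref{eq:D} and \eqref{eq:near}, the right side has expectation $o(1/p)$. In view of \eqref{eq:close} and $\Pr(G^c)=o(1/p)$,
$$
\bE|\chi(H)-\chi(Z)|+\bE|f(S)-\chi(Z)|=o(1/p).
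$$
This and \eqref{eq:tail} prove both claims. \qed

\subsection{Proof of Lemma \ref{lem:factor}}

Write $\eta_i=(\eta_i^{(1)},\dots,\eta_i^{(p)})$. From the law of $\eta_i^{(j)}$ and $u\le\beta\le k_{\min}^{1/6}$,
\begin{equation}\label{eq:moments}
n\,\bE\bigl(|\eta_i^{(j)}|^3e^{u|\eta_i^{(j)}|}\bigr)\le\frac K{\sqrt{k_{\min}}},
\qquad
n\Pr(\beta\|\eta_i\|_\infty>1)\le\sum_{j=1}^pk_j\exp(-k_j^{1/3})\to0 .
\end{equation}

\medskip\noindent\emph{Step 1: replacement.}
Let $\widetilde\eta_1,\dots,\widetilde\eta_n$ be i.i.d.\ vectors, independent of the $\eta_i$, with the margins of $\eta_1$ and with independent components. They also satisfy \eqref{eq:moments}. Put $V_i=\sum_{i'<i}\eta_{i'}+\sum_{i'>i}\widetilde\eta_{i'}$. The difference in the lemma is the telescoping sum
$$
\sum_{i=1}^n\bE\{\Psi(V_i+\eta_i)-\Psi(V_i+\widetilde\eta_i)\}.
$$
Expand both terms around $V_i$, which is independent of $\eta_i$ and $\widetilde\eta_i$. The constant, linear and diagonal quadratic terms cancel in expectation, because the margins agree. By Lemma \ref{lem:taylor}, \eqref{eq:moments} and $\sum_j\bE\omega_j(V_i)=1$, the expected remainders add up to $O(\beta^3/\sqrt{k_{\min}})+o(1)=o(1)$. What is left is
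\begin{equation}\label{eq:pairs}
\frac1{2n}\sum_{i=1}^n\sum_{j\ne\ell}r_{j\ell}\,\bE\,\partial_{j\ell}\Psi(V_i),
\end{equation}
and for $j\ne\ell$,
\begin{equation}\label{eq:mixed}
|\partial_{j\ell}\Psi(w)|\le\beta^2g(w_j)g(w_\ell)e^{-Q(w)} .
\end{equation}

\medskip\noindent\emph{Step 2: pairs with $|\sigma_{j\ell}|\le\beta^{-3}$.}
For these pairs, $r_{j\ell}=o(\beta^{-2})$ by Lemma \ref{lem:bias}. The sum of \eqref{eq:mixed} over all pairs is at most $\beta^2Q^2e^{-Q}\le\beta^2$. So they contribute $o(1)$ to \eqref{eq:pairs}.

\medskip\noindent\emph{Step 3: the other pairs.}
By (B), there are at most $Cp\beta^6$ of them. As $\beta\ge u/2$,
$$
g(y)e^{-g(y)}\le\min\{1,g(y)\}\le2e^{u(|y|-u)/2}.
$$
Hence \eqref{eq:mixed} gives, with a sum over the four choices of signs,
$$
\bE|\partial_{j\ell}\Psi(V_i)|\le4\beta^2e^{-u^2}\sum_{\pm,\pm}\bE\exp\Bigl\{\frac u2\bigl(\pm V_i^{(j)}\pm V_i^{(\ell)}\bigr)\Bigr\}.
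$$
Each exponent is a sum of $n-1$ independent centered terms $v$, of the form $u(\pm\eta^{(j)}\pm\eta^{(\ell)})/2$ or the same with $\widetilde\eta$. By (B), Lemma \ref{lem:bias} and \eqref{eq:moments},
$$
n\,\bE v^2\le\frac{u^2}2(1+|r_{j\ell}|)\le\frac{u^2}2(1+c)+o(1),
\qquad
n\,\bE\bigl(|v|^3e^{|v|}\bigr)\le\frac{Ku^3}{\sqrt{k_{\min}}}=o(1).
$$
Since $e^v\le1+v+v^2/2+|v|^3e^{|v|}$, each of the four expectations is at most $\exp\{(1+c)u^2/4+o(1)\}$. As $|r_{j\ell}|\le1$ and $\beta\le u^2\sim2\log p$, the contribution of these pairs to \eqref{eq:pairs} is bounded in absolute value by
$$
Kp\beta^8e^{-(3-c)u^2/4}=p^{-(1-c)/2+o(1)}\to0 .
$$
This proves Lemma \ref{lem:factor}, and with it Theorem \ref{thm:main}. \qed

\section{Proof of Proposition \ref{prop:sharp}}

Here $U_j(t)=t$ and $(\sigma_{j\ell})$ is the identity matrix, so the listed conditions hold with $A_j(t)=1/t$. The $H_j$ are independent copies of $W_k/\sqrt k$, to which \eqref{eq:far} and \eqref{eq:density} apply with $a=k$. Since $u^4/k\to0$, one more term in the expansion of the logarithm gives
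$$
h(z)=\varphi(z)\exp\{z^3/(3\sqrt k)+o(1)\}\qquad\text{uniformly on }[-2u,2u].
$$
The cubic term is bounded on this interval, and $u^3/\sqrt k\to\sqrt{8\kappa}$. Substituting $z=\pm(u+s/u)$ and using dominated convergence,
$$
\Pr(u<\pm H_j\le2u)\sim\frac{\varphi(u)}u\,e^{\pm\sqrt{8\kappa}/3}\int_0^\infty e^{-s}\,ds .
$$
By \eqref{eq:mills} and \eqref{eq:far}, $p\Pr(|H_j|>u)\to\lambda\cosh(\sqrt{8\kappa}/3)$. The claim follows by independence. \qed

\section{Proof of Theorem \ref{thm:equal}}

Let $\gamma$ be the common index, let $\mbT=\max_j|H_j|$, and put
$$
\delta=\frac{\overline\gamma}\gamma-1=\frac1p\sum_{j=1}^p\frac{H_j}{\sqrt{k_j}} .
$$
With probability tending to one, \eqref{eq:close} holds in all margins, and then $|H_j-S_j|\le2D_j$ for every $j$. By \eqref{eq:D}, $\bE D_j=O(1/\beta)=o(1/u)$. Also, $p^{-1}\sum_jS_j/\sqrt{k_j}$ is centered. By Lemma \ref{lem:bias}, (B) and the Cauchy--Schwarz inequality, its variance is at most
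$$
\frac1{k_{\min}p^2}\sum_{j,\ell}|r_{j\ell}|\le\frac{\sqrt{C/p}+o(\beta^{-2})}{k_{\min}}=o\Bigl(\frac1{k_{\min}u^2}\Bigr).
$$
Markov's inequality and (D) now give $\sqrt{k_{\max}}\,\delta=o_P(1/u)$. By Theorem \ref{thm:main}, $\mbT=O_P(u)$. Since $\sqrt{k_j}(\hatgamma_j/\overline\gamma-1)=(H_j-\sqrt{k_j}\,\delta)/(1+\delta)$ and $u\le\sqrt{k_{\max}}$,
$$
|\mbT_*-\mbT|\le\frac{(\sqrt{k_{\max}}+\mbT)\,|\delta|}{1+\delta}=o_P(1/u).
$$
Thus $\mbT_*^2-\mbT^2=o_P(1)$, and the result follows from Theorem \ref{thm:main}. \qed

\end{document}
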